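# Function Estimation by Sigmoidal Networks without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Summary

Rao, Protopopescu and Qiao gave a sample size for empirical risk minimization over networks with one hidden layer, bounded weights and a Lipschitz cost. We give a short, self-contained proof from two facts: (a) the output of a network is the mean of a random product of two halfspace tests on its weights, and (b) halfspaces cut the weight space into few cells. No covering number, packing lemma, combinatorial dimension or contraction inequality is used. The printed theorem omits a normalization of the cost that its proof uses, and it is false without one. With that normalization we obtain the printed sample size, constants included. For every other Lipschitz cost we obtain the same bound with the leading factor rescaled.

## 1 Introduction

Let $\mathcal F_A$ be the class of networks on $[0,1]^d$ with $l$ hidden units, weights in $[-A,A]$, and an arbitrary nondecreasing activation function with values in $[-1,1]$. Let $\Theta(x,y)$ be the cost of predicting $y$ for the value of an unknown function at $x$, and suppose it is $L_\Theta$-Lipschitz in $y$. For iid points $X,X_1,\dots,X_n$, the expected and empirical costs of a network $f_w$ are

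$$I(f_w)=E\,\Theta(X,f_w(X)),\qquad \hat I(f_w)=\frac1n\sum_{i=1}^n\Theta(X_i,f_w(X_i)).$$

Let $f^*$ and $\hat f$ minimize $I$ and $\hat I$ over $\mathcal F_A$. The main result of Rao, Protopopescu and Qiao [14, Theorem 4.1] asserts that $P[I(\hat f)-I(f^*)>\epsilon]<\delta$ once $n$ is at least

$$\frac{256\,l^2A^2}{\epsilon^2}\max\left\{\ln\frac8\delta,\ \frac{(d+2)\epsilon^2}{256\,lA^2},\ (2l(d+2)+2)\log5+2l(d+2)\log\frac{16\,lAL_\Theta}{\epsilon}\right\}.\tag{1.1}$$

Their proof uses $lA$, a bound on the networks, as a bound on the costs. Some hypothesis of this kind is necessary, as the Remark in Section 4 shows. We treat costs whose oscillation in $y$ is at most $2B$, for any $B$, and prove the result with leading factor $256B^2/\epsilon^2$. This gives (1.1) unchanged if $|\Theta|\le lA$, however large $L_\Theta$ is, and also if $L_\Theta\le1$. For an arbitrary Lipschitz cost it gives (1.1) multiplied by $L_\Theta^2$.

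The proof rests on two properties.

(a) **Averaging Property:** At each input, a network is approximated by an average of $k$ random terms, each determined by two halfspaces of the weight space.

(b) **Counting Property:** The number of cells cut out by these halfspaces is polynomial in $k$, so $k$ enters the sample size only through a logarithm.

Once the networks are replaced by these averages, only finitely many cost vectors occur on a sample, and the classical argument for indicator functions applies. This compares with earlier proofs as follows.

(a) The proof in [14] applies a dimension bound for vector spaces of functions, but its vector operations act on the weights and not pointwise. The standard valid route is that of Lugosi and Zeger [10]. It bounds the VC-dimension of the graphs of one unit, passes through Sauer's lemma and a packing lemma to a cover, builds covers of products and sums, and invokes Pollard's uniform deviation inequality [12]. A recent proof of the packing lemma [8] replaces one link of this chain. We keep only a count and a symmetrization, both already present in that route. One variance computation replaces everything between them.

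(b) Rademacher averages [4] give better bounds for wide networks when $B$ is comparable to $lAL_\Theta$. That route needs contraction and concentration inequalities on top of counting and symmetrization. It also puts $lAL_\Theta$ in place of $B$, losing the logarithmic dependence on $L_\Theta$ in (1.1).

(c) Arguments based on the Lipschitz continuity of the network [9, 13] do not cover all monotone activations. Rounding every unit deterministically, in the manner of [1, Chapters 12 and 14], leaves an extra factor $l$ inside the logarithm.

(d) The individual devices are known. Sampling from a convex combination is Maurey's method [11], used for networks by Barron [3]. Uniform random thresholds occur in Pollard's proof of the packing lemma [12], and multiplication by independent random bits is standard in stochastic computing [7]. The cell count is Schläfli's (see Cover [5]), and the second sample is due to Vapnik and Chervonenkis [15]. Closest in spirit are the random estimators of Daniely and Granot [6], which are used to build covers, and the deterministic piecewise constant approximations in parameter space of Balcan, Sandholm and Vitercik [2]. Our contribution is the combination: the random tests do not depend on the weights and are drawn afresh at each sample point, so a single use of Jensen's inequality introduces both the tests and the second sample.

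Section 2 fixes notation. The two properties are proved in Sections 3.1 and 3.2, and the sample sizes are derived in Section 4.

## 2 Preliminaries

Fix a nondecreasing $\sigma:\mathbb R\to[-1,1]$, and write

$$W=l(d+2),\qquad M=lAL_\Theta .$$

The class $\mathcal F_A$ consists of the functions

$$f_w(x)=\sum_{j=1}^l a_j\,\sigma(b_j^Tx+t_j),\qquad w=(a_j,b_j,t_j)_{j\le l}\in[-A,A]^W.\tag{2.1}$$

As in [14], the cost is bounded, the minimizers $f^*$ and $\hat f$ exist, and measurability is assumed wherever needed. Let $L_\Theta,B>0$ be constants such that

$$|\Theta(x,y)-\Theta(x,y')|\le\min\{L_\Theta|y-y'|,\ 2B\}\tag{2.2}$$

whenever $y$ and $y'$ are values of networks at $x$. Since $|f_w|\le lA$, every $L_\Theta$-Lipschitz cost satisfies (2.2) with $B=M$. Any bound on $|\Theta|$ also serves as $B$.

The values of the networks at $x$ form an interval, because the $a_j$ can be scaled toward zero. Extend $\Theta(x,\cdot)$ by continuity to the endpoints of this interval, and keep it constant beyond each endpoint. Then (2.2) holds for all real $y,y'$.

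A *halfspace* is a set $\{h>0\}$ or $\{h\ge0\}$ with $h$ affine, possibly constant. Given a list of halfspaces, two points lie in the same *cell* if they belong to exactly the same members of the list. Cells are convex. We put $\operatorname{sgn}z=1$ for $z>0$ and $\operatorname{sgn}z=-1$ otherwise.

## 3 Halfspace Properties of Neural Networks

We first approximate a network by a random function that is constant on cells of the weight space, and then count the cells.

### 3.1 Random Averages

**Lemma 3.1** *For every integer $k\ge1$ there are a random vector $\omega$, whose law depends on neither $x$ nor $w$, and functions $\tilde f_w(x,\omega)$ such that:*

(a) *$E_\omega|\tilde f_w(x,\omega)-f_w(x)|\le lA/\sqrt k$ for all $x$ and all $w\in[-A,A]^W$;*

(b) *for each $(x,\omega)$, the map $w\mapsto\tilde f_w(x,\omega)$ is constant on the cells of some $2k$ halfspaces of $\mathbb R^W$.*

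**Proof:** Draw $j,\alpha,\tau$ independently and uniformly from $\{1,\dots,l\}$, $[-A,A]$ and $[-1,1]$, respectively, and set

$$Y=lA\,\operatorname{sgn}(a_j-\alpha)\,\operatorname{sgn}\bigl(\sigma(b_j^Tx+t_j)-\tau\bigr).$$

Given $j$, the two signs are independent with means $a_j/A$ and $\sigma(b_j^Tx+t_j)$. Hence $EY=f_w(x)$. Let $\omega$ consist of $k$ independent triples $(j,\alpha,\tau)$, and let $\tilde f_w(x,\omega)$ be the average of the $k$ resulting values of $Y$. It has mean $f_w(x)$ and variance at most $(lA)^2/k$, which gives (a).

Since $\sigma$ is nondecreasing, $\{z:\sigma(z)>\tau\}$ is a half-line, the whole line, or empty. Both $a_j$ and $b_j^Tx+t_j$ are linear in $w$. So each of the $2k$ signs is positive exactly on a halfspace of $\mathbb R^W$, which gives (b). □

### 3.2 Cells

We state Schläfli's bound with a free parameter, which will spare us from solving an inequality between $n$ and $\ln n$.

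**Lemma 3.2** *For $0<\theta\le1$, any $m$ halfspaces of $\mathbb R^D$ have at most $\theta^{-D}(1+\theta)^m\le\theta^{-D}e^{\theta m}$ cells.*

**Proof:** Let $R(m,D)$ be the largest possible number of cells. It equals $1$ if $m=0$ or $D=0$. Otherwise, the last halfspace can split a cell of the first $m-1$ in two only if that cell, being convex, meets its boundary hyperplane. Distinct cells that meet this hyperplane do so in distinct cells of $m-1$ halfspaces of the hyperplane. By induction on $m$,

$$R(m,D)\le R(m-1,D)+R(m-1,D-1)\le(\theta^{-D}+\theta^{1-D})(1+\theta)^{m-1}=\theta^{-D}(1+\theta)^m.\quad\square$$

## 4 Function Estimation

We begin with an arbitrary nondecreasing activation function.

**Theorem 4.1** *Let the cost satisfy (2.2). For every distribution of $X$, every $n\ge1$ and every $\epsilon>0$,*

$$P[I(\hat f)-I(f^*)>\epsilon]\le\left(\frac{20M}{\epsilon}\right)^{4W}\exp\left(-\frac{n\epsilon^2}{64B^2}\right).\tag{4.1}$$

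*This probability is less than $\delta\in(0,1)$ whenever*

$$n\ge\frac{256B^2}{\epsilon^2}\max\left\{\ln\frac8\delta,\ (2W+2)\ln5+2W\ln\frac{16M}{\epsilon}\right\}.\tag{4.2}$$

**Proof:** Let $\mathcal E$ be the event in (4.1). We may assume $B\le M$, since $M$ is always an admissible value of $B$. We may also assume $\epsilon<2B$, since otherwise $\mathcal E$ is empty.

Subtracting $\Theta(x,f^*(x))$ from $\Theta(x,y)$ preserves (2.2), the minimizers and $\mathcal E$. After this subtraction, $|\Theta|\le2B$ and $\hat I(\hat f)\le\hat I(f^*)=0=I(f^*)$. In particular,

$$I(\hat f)-\hat I(\hat f)>\epsilon\quad\text{on }\mathcal E.\tag{4.3}$$

*Averaging.* Apply Lemma 3.1 with $k=\lceil64M^2/\epsilon^2\rceil$, and put $g_w(x,\omega)=\Theta(x,\tilde f_w(x,\omega))$. By the Lipschitz condition,

$$|E_\omega\,g_w(x,\omega)-\Theta(x,f_w(x))|\le M/\sqrt k\le\epsilon/8.\tag{4.4}$$

Attach to each $X_i$ an independent copy $\omega_i$ of $\omega$, and write $Z_i=(X_i,\omega_i)$. Let $(Z_1',\dots,Z_n')$ be an independent copy of $(Z_1,\dots,Z_n)$, and set

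$$S=\max_w\sum_{i=1}^n\bigl(g_w(Z_i')-g_w(Z_i)\bigr).$$

Fix the sample $X_1,\dots,X_n$, and with it the weight vector of $\hat f$. Bounding the maximum below by its term for that vector and using (4.4), we get

$$E[S\mid X_1,\dots,X_n]\ge n\bigl(I(\hat f)-\hat I(\hat f)-\epsilon/4\bigr).$$

By (4.3), this exceeds $3n\epsilon/4$ on $\mathcal E$. Jensen's inequality therefore gives, for every $\lambda>0$,

$$P(\mathcal E)\,e^{3\lambda n\epsilon/4}\le E\,e^{\lambda S}.\tag{4.5}$$

*Counting.* Let $V\subset[-4B,4B]^n$ be the set of vectors $(g_w(Z_i')-g_w(Z_i))_{i\le n}$ obtained as $w$ varies. By Lemma 3.1(b), this vector is constant on the cells of $4kn$ halfspaces. So $|V|\le\theta^{-W}e^{4kn\theta}$ for every $0<\theta\le1$, by Lemma 3.2.

Exchanging $Z_i$ with $Z_i'$ preserves the joint law and changes the sign of the $i$th coordinate. Hence $S$ has the law of $\max_{v\in V}\sum_i s_iv_i$, where the $s_i$ are fair signs, independent of each other and of everything else. Bound the maximum of the exponentials by their sum, average over the signs, and use $\cosh z\le e^{z^2/2}$:

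$$E\,e^{\lambda S}\le E\sum_{v\in V}\prod_{i=1}^n\cosh(\lambda v_i)\le\theta^{-W}e^{4kn\theta+8n\lambda^2B^2}.\tag{4.6}$$

*Constants.* Take $\lambda=3\epsilon/(64B^2)$ and $\theta=\epsilon^2/(2048\,kB^2)<1$. Then (4.5) and (4.6) give

$$P(\mathcal E)\le\theta^{-W}\exp\left(\frac{n\epsilon^2}{B^2}\cdot\frac{1+9-18}{512}\right)=\theta^{-W}\exp\left(-\frac{n\epsilon^2}{64B^2}\right).$$

Since $\epsilon<2B\le2M$, we have $k\le68M^2/\epsilon^2$, and so $1/\theta\le2048\cdot68\,(M/\epsilon)^4<(20M/\epsilon)^4$. This proves (4.1).

Finally, let $T$ be the maximum in (4.2). Then $T\ge2W\ln(80M/\epsilon)$, so under (4.2) the right side of (4.1) is at most $e^{2T-4T}\le(\delta/8)^2<\delta$. □

With $B=lA$, any sample of size (1.1) satisfies (4.2), and the middle entry of (1.1) is not needed. Reading "log" in (1.1) to base 2 only increases that sample size in the nontrivial range $\epsilon<2M$.

**Remark:** The sample size (1.1) cannot be valid for costs of every scale. Take $d=l=A=1$ and $\sigma=\tanh$, and let $X$ be uniform on $\{0,1\}$. Let the unknown function be $2x-1$, and for $c>0$ put

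$$\Theta(x,y)=c\,(2x-1-y)^2,\qquad L_\Theta=4c,\qquad\epsilon=c/2,\qquad\delta=1/10.$$

For large $c$, (1.1) equals $3$. With probability $1/8>\delta$, all three sample points equal $1$, which forces $\hat f(x)=\tanh(x+1)$. Then $I(\hat f)\ge\frac c2(1+\tanh1)^2>3c/2$, while the zero network has expected cost $c$. Thus $I(\hat f)-I(f^*)>\epsilon$ with probability greater than $\delta$.

We turn to the second estimate of [14, Theorem 4.2], which concerns the special case $\sigma(z)=\tanh(\gamma z)$. With $u=\gamma A^3l^2L_\Theta^2/\epsilon$, its sample size is

$$\frac{128M^2}{\epsilon^2}\left[\ln\frac{2u}{\delta}+4\ln\frac{8M}{\epsilon}+u\bigl((u-1)^{d-1}+1\bigr)\right].\tag{4.7}$$

This estimate also needs a restriction. In the example above $u=32c$, so (4.7) is negative for small $c$ and again permits $n=3$. We recover it under a condition that holds, for any given network class and cost, for all sufficiently small $\epsilon$. We make no claim about (4.7) outside this range.

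**Theorem 4.2** *Let $\sigma(z)=\tanh(\gamma z)$ with $\gamma>0$, let the cost be $L_\Theta$-Lipschitz, and suppose $u\ge3l\ln(20M/\epsilon)$. If $0<\delta<1$ and $n$ is at least (4.7), then $P[I(\hat f)-I(f^*)>\epsilon]<\delta$.*

**Proof:** As before, we may assume $\epsilon<2M$. Then $u>3$, so

$$(u-1)^{d-1}+1\ge d+1\ge\tfrac23(d+2).$$

The bracket in (4.7) is therefore at least $\ln(1/\delta)+2W\ln(20M/\epsilon)$. By (4.1) with $B=M$, the probability is at most $\delta^2<\delta$. □
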